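\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\large\bf ON THE QUESTION OF INSCRIBING POLYHEDRA IN THE GRAPH
OF A DIFFERENCE OF CONVEX FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

We prove that a continuous function on a bounded open convex set in
$\R^n$ is a difference of convex functions if and only if, on each
compact convex subset, it has piecewise linear interpolants on
arbitrarily fine triangulations that are differences of uniformly
Lipschitz convex functions. An algorithm builds the triangulations
from a Lipschitz convex control function. They exhaust the domain from
inside, have bounded vertex degrees, and give error $O(\eps)$ away
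from the boundary with $O(\eps^{-n/2})$ simplices, which is optimal in
the worst case. Already in the plane, no sequence of triangulations
fixed in advance serves all convex functions. Geometrically, the areas
and Hessian curvature measures of the inscribed polyhedra converge
locally to those of the graph. The construction also shows that every
convex body of unit diameter in $\R^d$ is within $\eps$ of a
simplicial polytope with $O(\eps^{-(d-1)/2})$ vertices, all of degree
bounded in terms of $d$.

\medskip\noindent
{\bf Keywords:} difference of convex functions, inscribed polyhedron,
triangulation, caps of a convex body, curvature measures.

\section{Introduction}

In \cite{A}, A.\,D.~Aleksandrov began the study of surfaces given by
differences of convex functions (DC functions) and asked how such a
function can be recognized. The class matters in geometry because it
contains smooth, convex and polyhedral surfaces and still carries
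curvature measures \cite{PR}. It is also a basic class in nonsmooth
optimization. Its general theory is developed in \cite{H,VZ1}.

For one variable the question is answered by inscribed polygons. The
variation of $f'$ is the limit of the sums of the absolute slope jumps
of such polygons, however the nodes are refined. For several variables
it is not enough to test $f$ on lines, or even on convex curves
\cite{VZ2}.

Prudnikov \cite{P} proposed an algorithm for two variables which uses
inscribed polyhedra. Its {\em first operation} interpolates $f$ on a
fine triangulation. Its {\em second operation}, taken from \cite{A},
decomposes the interpolant by extending all its convex dihedral angles
to the whole domain and adding them. Any method of this kind depends
on the following question. Can one inscribe in the graph of an
arbitrary DC function polyhedra whose convex components remain
bounded?

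For a convex function one takes a convex hull. For $f=g_1-g_2$ one can
approximate $g_1$ and $g_2$ separately, but the difference is then not
inscribed: it has new vertices wherever the two subdivisions cross.
Fu and Scott \cite{FS} approximate smooth functions of two variables
by polyhedral ones with bounded curvature sums. Ambrosio, Brena and
Conti \cite{ABC} approximate functions with bounded Hessian by
polyhedral ones with convergence of the total mass of the Hessian.
Such integral bounds do not bound the convex components. It is also
known that fixed regular meshes distort convexity \cite{CL}. We answer
the question affirmatively in every dimension.

{\bf Definition 1} (see \cite{VZ1}). {\em A function $c$ controls a
function $f$ on a convex set $Q$ if $c+f$ and $c-f$ are convex on $Q$.
We write $\|f\|_Q$ for the infimum of the Lipschitz constants of such
$c$, with $\inf\emptyset=\infty$.}

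Thus $f$ is DC exactly when it has a control function, and then
$f=\frac12(c+f)-\frac12(c-f)$. A {\em triangulation} is a finite
family of $n$-simplices meeting face to face. Its {\em mesh} is the
largest diameter of a simplex. The {\em interpolant} $I_Tf$ is affine
on each simplex of $T$ and equals $f$ at the vertices. Throughout,
$D\subset\R^n$ is a bounded open convex set of diameter $R$, and
$$
D_\eps=\{x\in D:\ \dist(x,\partial D)>\eps R\}.
$$

{\bf Theorem 1.} {\em There are constants $K_n$ and $A_n$, depending
only on $n$, with the following property. Let $c$ be convex and
$L$-Lipschitz on $D$, $L>0$, and let $0<\eps<1$. Then there are a
convex polytope $\Pi$ with $D_\eps\subset\Pi\subset D$, a
triangulation $T$ of $\Pi$, and a convex function $u$ on $\Pi$, affine
on each simplex of $T$, such that for every $f$ controlled by $c$ on
$D$:

{\rm (i)} $I_Tf$ is controlled by $K_nu$ on $\Pi$;

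{\rm (ii)} $|f-I_Tf|\le u-c\le\eps LR$ on $D_\eps$;

{\rm (iii)} $T$ has at most $A_n\eps^{-n/2}$ simplices, and each
vertex belongs to at most $A_n$ of them.}

In particular, the convex polyhedral functions $\frac12(K_nu\pm I_Tf)$
converge locally uniformly as $\eps\to0$. Their difference is
inscribed in the graph of $f$ at every step. This gives a necessary
and sufficient condition.

{\bf Corollary 1.} {\em Let $f$ be continuous on $D$. For an open
convex set $Q$ with $\overline Q\subset D$ put
$$
\Lambda(f,Q)=\lim_{h\to0}\ \inf\,\|I_Tf\|_Q ,
$$
the infimum being taken over all triangulations $T$ of mesh at most
$h$ which lie in $D$ and cover $Q$. Then $f$ is DC on $D$ if and only
if $\Lambda(f,Q)<\infty$ for every such $Q$. Moreover,}
\begin{equation}\label{crit}
\|f\|_D\le\sup_Q\Lambda(f,Q)\le K_n\|f\|_D .
\end{equation}

{\bf Remark 1.} {\em The exponent in {\rm (iii)} is optimal. For
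$c=|x|^2$, condition {\rm (ii)} forces each simplex to meet $D_\eps$
in a set of diameter $O(\sqrt\eps)$. Since $T$ depends only on $c$,
the theorem also applies to DC mappings, coordinate by coordinate.}

{\bf Remark 2.} {\em We do not claim that the triangulations are
nested, that they reach $\partial D$, or that their angles are bounded
below. We do not know whether $K_n$ can be replaced by $1$ in
{\rm (\ref{crit})}, where the triangulation may depend on the single
function $f$.}

The next theorem shows that three features of the construction cannot
be avoided: the factor $K_n$, the dependence of $T$ on $c$, and the
use of a control function other than a sum of dihedral angles. A
{\em convex dihedral angle} is the maximum of two affine functions.

{\bf Theorem 2.} {\em {\rm (a)} Every constant $K_n$ for which
Theorem 1 holds satisfies $K_n\ge n$.

{\rm (b)} Let $T_k$ be any triangulations in the plane which cover
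$Q=(0,1)^2$ and whose meshes tend to zero. Then there is a convex
$C^1$ function $f$ on $\R^2$, depending on only one of $x$, $y$,
$x+y$, $x-y$, such that $\sup_k\|I_{T_k}f\|_Q=\infty$.

{\rm (c)} On the disc $|x|\le2$ in $\R^2$, let $p_k$ converge
pointwise to the convex function $\max(|x|,1)$. Let $G_k$ be finite
sums of convex dihedral angles such that $G_k-p_k$ is convex. Then
$\max_{|x|\le2}|G_k-l_k|\to\infty$ for any affine functions $l_k$.}

By (c), the algorithm of \cite{P} does not converge for all Lipschitz
DC functions, contrary to what is stated there. This is so for every
choice of triangulations. No result of \cite{P} is used below.

The proof of Theorem 1 approximates the epigraph of $c$ by a polytope.
A convex body of unit diameter in $\R^d$ can be approximated within
$\eps$ using $O(\eps^{-(d-1)/2})$ facets \cite{Du} or vertices
\cite{BI}. The same bound for the total number of faces was obtained
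up to a logarithmic factor in \cite{AFM}, and without that factor by
Arya, Arya, da Fonseca and Mount \cite{AAFM}. We strengthen their
theorem: with the same number of vertices, every vertex has bounded
degree and every pair of adjacent facets is bent by a definite amount
in an affine sense (Lemma 4 and Corollary 2). The second property is
what yields (i).

Several ideas are borrowed. Our cores of caps play the role of the
Macbeath regions in the cap coverings of \cite{ELR,BL}, and Lemma 1 is
a version of their standard properties. Placing vertices at depths
that depend on the volume of the cap, and balancing volumes against
dual volumes, come from \cite{AFM,AAFM}. Choosing points one at a time
in quantitative general position is standard for Delaunay meshes
\cite{BDG}. The new elements are the rule (\ref{heavy}), which makes
all neighbouring caps comparable, the proof that this rule costs only
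a constant factor in their number, and the passage to interpolants.

\section{Proof of the theorems}

We first work with an arbitrary convex body $\Omega\subset\R^d$,
$d\ge2$. Volume is denoted by $|\cdot|$ and the unit ball by $B$. The
notation $X\lesssim Y$ means that $X\le AY$ with $A$ depending only on
$d$. We use two classical facts \cite{S}. Every convex body $W$
satisfies $B\subset W\subset dB$ in suitable affine coordinates, which
we call John coordinates. If $g$ is the centroid of $W$, then
$-(W-g)\subset d(W-g)$.

Take John coordinates for $\Omega$, and let $h_\Omega$ be its support
function. The {\em cap} of direction $\theta$, $|\theta|=1$, and width
$w>0$ is
$$
C=\{z\in\Omega:\ \ell_C(z)\le1\},\qquad
\ell_C(z)=\frac{h_\Omega(\theta)-\langle\theta,z\rangle}{w}.
$$
The function $\ell_C$ is part of the data, and $C=\Omega$ is allowed.
Note that $\min_\Omega\ell_C=0$. For $\lambda>0$, let $C^\lambda$ be
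the cap with function $\ell_C/\lambda$. The {\em core} of $C$ is
$E(C)=\frac12(g+C)$, where $g$ is the centroid of $C$. It lies in the
interior of $C$ and has volume $2^{-d}|C|$. A family of caps is
{\em separated} if its cores are pairwise disjoint. Caps, the
operation $C\mapsto C^\lambda$ and cores do not depend on the affine
coordinates.

\vspace{0.5cm}
{\bf DESCRIPTION OF THE ALGORITHM}
\vspace{0.3cm}

Fix $0<\eps<1$ and put
$$
a=2(d+1),\qquad m=2d^2,\qquad b=d(2a^2)^{m+d},
$$
$$
N_0=2^d(2b^2)^{m+d},\qquad \delta=2^{-N_0}/(4d),\qquad \tau=\eps/a .
$$

1. Call the caps of width $\tau$ {\em basic}. Call a cap $C$
{\em heavy} if there are a basic cap $S$, of any direction, and a
number $\lambda\ge1$ such that
\begin{equation}\label{heavy}
S\subset C^\lambda,\qquad |C|\ge\lambda^m|S| .
\end{equation}
Basic caps are heavy. The volumes of basic caps, and hence of heavy
caps, have a positive lower bound. So for each $\theta$ there is a
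last heavy cap $C_\theta$ among the caps of direction $\theta$ and
widths $\tau,\tau/2,\tau/4,\dots$. We call the caps $C_\theta$
{\em critical}. The cap $C_\theta^{1/2}$ is not heavy.

2. Choose a maximal separated family $C_1,\dots,C_N$ of critical caps.
It is finite by the lower bound on volumes. Put $E_i=E(C_i)$. Call $i$
and $j$ {\em neighbours} if $C_j\subset C_i^{b^2}$ and
$C_i\subset C_j^{b^2}$.

3. Choose points $p_i\in E_i$ for $i=1,\dots,N$ in turn. For each
nonempty set $J$ of at most $d$ earlier neighbours of $i$, fix a
nonconstant affine function $\psi_J$ that vanishes at all $p_j$,
$j\in J$. Take $p_i\in E_i$ such that
\begin{equation}\label{gen}
|\psi_J(p_i)|\ge\delta\,\bigl(\max_{E_i}\psi_J-\min_{E_i}\psi_J\bigr)
\quad\mbox{for all these }J.
\end{equation}
Lemma 4 shows that this is possible.

4. Put $P=\conv\{p_1,\dots,p_N\}$.

\medskip
The reason for (\ref{heavy}) can be seen on a cylinder. The basic cap
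along its flat face contains very many small caps of comparable width
along the rim. The rule replaces this cap by a thinner one.

\medskip
{\bf Lemma 1.} {\em Let $C,C'$ be caps and $\lambda\ge1$.

{\rm (a)} $|C^\lambda|\le\lambda^d|C|$.

{\rm (b)} If $C'\subset C$, then $(C')^\lambda\subset C^\lambda$.

{\rm (c)} If $C'\subset C$, then $C\subset(C')^\mu$ with
$\mu=d|C|/|C'|$.

{\rm (d)} If $C$ meets $E(C')$, then $C'\subset C^a$.}

{\bf Proof.} Write $\ell=\ell_C$ and $\ell'=\ell_{C'}$. The homothety
with ratio $1/\lambda$ centred at a zero of $\ell$ in $\Omega$ maps
$C^\lambda$ into $C$. This gives (a).

Let $z_0\in\Omega$ be a zero of $\ell'$ and let $z\in(C')^\lambda$.
Then $y=z_0+(z-z_0)/\lambda$ lies in $C'\subset C$. Since
$\ell(z_0)\ge0$, we have $\ell(z)/\lambda\le\ell(y)\le1$. This gives
(b).

For (c), let $\ell'$ attain its maximum $s$ on $C$ at $y$. We may
assume $s>1$. The image of $C$ under the homothety with centre $y$ and
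ratio $1-1/s$ lies in $C\cap\{\ell'\ge1\}$. Hence
$$
|C'|\le\bigl(1-(1-1/s)^d\bigr)|C|\le d|C|/s .
$$

For (d), let $g$ be the centroid of $C'$. On $E(C')$ we have
$\ell\ge\ell(g)/2$, so $\ell(g)\le2$. For $z\in C'$ the point
$g-(z-g)/d$ belongs to $C'$, and $\ell$ is nonnegative there. Thus
$\ell(z)\le(d+1)\ell(g)\le a$. $\Box$

\medskip
{\bf Lemma 2.} {\em Let $C,C'$ be critical caps, $\lambda\ge1$ and
$C'\subset C^\lambda$. Then
$$
|C^\lambda|\le(2\lambda)^{m+d}|C'|,\qquad
C^\lambda\subset(C')^{\mu},\quad \mu=d(2\lambda)^{m+d}.
$$
At most $2^d(2\lambda)^{m+d}$ of the caps $C_1,\dots,C_N$ lie in
$C^\lambda$. In particular, every index has at most $N_0$ neighbours.}

{\bf Proof.} Since $C'$ is heavy, there are a basic cap $S$ and
$\lambda'\ge1$ with $S\subset(C')^{\lambda'}$ and
$|C'|\ge(\lambda')^m|S|$. By Lemma 1(b),
$$
S\subset C^{\lambda\lambda'}=(C^{1/2})^{2\lambda\lambda'} .
$$
The cap $C^{1/2}$ is not heavy, so
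$$
|C^{1/2}|<(2\lambda\lambda')^m|S|\le(2\lambda)^m|C'| .
$$
Lemma 1(a) now gives the volume bound, and Lemma 1(c) gives the
inclusion. The cores of the caps $C_j\subset C^\lambda$ are disjoint
subsets of $C^\lambda$, each of volume at least
$2^{-d}(2\lambda)^{-m-d}|C^\lambda|$. This bounds their number.
$\Box$

\medskip
Critical caps can be much thinner than basic ones. The next lemma
shows that there are nevertheless few of them.

\medskip
{\bf Lemma 3.} $N\lesssim\eps^{-(d-1)/2}$.

{\bf Proof.} Each $C_i$ has width at most $\tau$, and
$h_\Omega\ge1$. So $C_i$ misses the interior of $(1-\tau)\Omega$. As
the cores are disjoint, $\sum_i|C_i|\lesssim\tau$. By the
Cauchy--Schwarz inequality it remains to prove that
\begin{equation}\label{dual}
\sum_i\frac1{|C_i|}\lesssim\tau^{-d}.
\end{equation}

Identify the affine function $\psi(z)=\langle\xi,z\rangle+s$ with the
point $(\xi,s)\in\R^{d+1}$. For a cap $C$ put
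$$
M(C)=\{1+\ell_C+\chi:\ \chi\mbox{ is affine and }|\chi|\le1/4
\mbox{ on }C\}.
$$
The product $|M(C)|\,|C|$ is invariant under affine changes of
coordinates in $\R^d$. Computing it in John coordinates for $C$ gives
$|M(C)|\gtrsim1/|C|$.

Let $z_0\in\Omega$ be a zero of $\ell_C$. Every $z\in\Omega$ has the
form $z_0+\lambda(y-z_0)$ with $y\in C$ and
$\lambda=\max(1,\ell_C(z))$. Hence $|\chi(z)|\le(2\lambda-1)/4$, and
\begin{equation}\label{comp}
\tfrac12(1+\ell_C)\le\psi\le\tfrac32(1+\ell_C)\quad\mbox{on }\Omega
\qquad\mbox{for all }\psi\in M(C).
\end{equation}
If $M(C)$ meets $M(C')$, then (\ref{comp}) gives $C'\subset C^5$ and
$C\subset(C')^5$, so $|C'|\ge25^{-d}|C^5|$. Comparing volumes of
cores, we see that for a separated family $\mathcal F$ no point lies
in more than $50^d$ of the sets $M(C)$, $C\in\mathcal F$. Therefore,
in any affine coordinates,
\begin{equation}\label{pack}
\sum_{C\in\mathcal F}\frac1{|C|}\lesssim
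\Bigl|\bigcup_{C\in\mathcal F}M(C)\Bigr| .
\end{equation}

Let $\mathcal S$ be a maximal separated family of basic caps. Suppose
that $S\in\mathcal S$ and $\psi=(\xi,s)\in M(S)$. By (\ref{comp}),
$0\le\psi\lesssim1/\tau$ on $B$, so $|\xi|\lesssim1/\tau$. Also
$\frac12\le\min_\Omega\psi\le\frac32$, which for given $\xi$ confines
$s$ to an interval of length $1$. So (\ref{pack}) gives
\begin{equation}\label{basic}
\sum_{S\in\mathcal S}\frac1{|S|}\lesssim\tau^{-d}.
\end{equation}

For $S\in\mathcal S$ and an integer $j\ge0$, let $\mathcal F(S,j)$
consist of those $C_i$ for which
$$
S\subset C_i^{\,2^{j+1}a},\qquad |C_i|\ge a^{-d}2^{jm}|S| .
$$
Every $C_i$ belongs to one of these families. Indeed, let $S'$ and
$\lambda$ satisfy (\ref{heavy}) for $C_i$, and take $j$ with
$2^j\le\lambda<2^{j+1}$. The core of $S'$ meets the core of some
$S\in\mathcal S$. By Lemma 1, $S\subset(S')^a\subset C_i^{a\lambda}$
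and $|S|\le a^d|S'|$, as required.

We claim that
\begin{equation}\label{decay}
\sum_{C\in\mathcal F(S,j)}\frac{|S|}{|C|}\lesssim2^{-jd}.
\end{equation}
The sum is affinely invariant, so we use John coordinates for $S$. Let
$C\in\mathcal F(S,j)$ and $\psi\in M(C)$. By (\ref{comp}),
$0\le\psi\lesssim2^j$ on $B\subset S$. Thus $\psi$ belongs to the
convex set $G$ of affine functions which are nonnegative on $\Omega$
and lie in a fixed ball of radius $r\lesssim2^j$ in $\R^{d+1}$.

Since $|C|\gtrsim2^{jm}$, the cap $C$ contains a point $z$ with
$|z|\gtrsim2^{jm/d}=2^{2jd}$. By (\ref{comp}), $\psi(z)\le3$. The
function $\psi-4\langle z,\cdot\rangle/|z|^2$ is therefore negative at
$z$ and does not belong to $G$. So all the sets $M(C)$ lie in the part
of $G$ within a distance $\rho\lesssim2^{-2jd}$ of $\partial G$. The
volume of this part is at most $\rho$ times the surface area of $G$,
and hence is $\lesssim\rho r^d\lesssim2^{-jd}$. Now (\ref{pack})
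proves (\ref{decay}).

Divide (\ref{decay}) by $|S|$, sum over $j$ and $S$, and use
(\ref{basic}). This gives (\ref{dual}). $\Box$

\medskip
{\bf Lemma 4.} {\em Step 3 can be carried out. The polytope $P$ is
simplicial, $(1-\eps)\Omega\subset P\subset{\rm int}\,\Omega$, and
each vertex lies in at most $2^{N_0}$ facets. Let the facets $F,F'$
share a $(d-2)$-face, and let $\theta$ be the outer normal of $F$.
Then the $d$-simplex $\Delta=\conv(F\cup F')$ lies in a cap $C$ of
direction $\theta$ with $|C|\lesssim|\Delta|$.}

{\bf Proof.} The area of a hyperplane section of $E_i$, multiplied by
the width of $E_i$ in the normal direction, is at most $d|E_i|$. This
follows by joining the section to the two extreme points of $E_i$ in
that direction. So each $J$ excludes from $E_i$ a set of volume at
most $2d\delta|E_i|$. There are at most $2^{N_0}$ sets $J$, and at
least half of $E_i$ remains available.

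Next let $i_0<\dots<i_d$ be pairwise neighbours. We show that
\begin{equation}\label{fat}
|\conv\{p_{i_0},\dots,p_{i_d}\}|\gtrsim|C_{i_0}| .
\end{equation}
Both (\ref{gen}) and (\ref{fat}) are affinely invariant, so we use
John coordinates for $C_{i_0}^{b^2}$. Each $E_{i_k}$ lies in $dB$ and
has volume $\gtrsim1$ by Lemma 2. Its width in every direction is
therefore $\gtrsim1$. By (\ref{gen}), for $k\ge1$ the point $p_{i_k}$
is at distance $\gtrsim1$ from a hyperplane containing
$p_{i_0},\dots,p_{i_{k-1}}$, and hence from their affine hull. The
volume of the simplex is the product of these $d$ distances divided by
$d!$. This proves (\ref{fat}).

Fix a direction $\theta$. By maximality, $E(C_\theta)$ meets some
$E_i$. Then $p_i\in C_i\subset C_\theta^a$ by Lemma 1(d). Consequently
$$
h_P(\theta)\ge h_\Omega(\theta)-a\tau\ge(1-\eps)h_\Omega(\theta),
$$
which gives $(1-\eps)\Omega\subset P$. The other inclusion holds
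because cores lie in the interior of $\Omega$.

It also follows that the face of $P$ in direction $\theta$ lies in
$C_\theta^a$. For any $p_k$ in that face, Lemma 1(d) and Lemma 2 give
\begin{equation}\label{chain}
C_k\subset C_\theta^{a^2}\subset C_k^b .
\end{equation}
So $C_j\subset C_k^b$ whenever $p_j$ and $p_k$ lie in one facet. In
particular, the indices of the points in a facet are pairwise
neighbours. By (\ref{fat}), a facet cannot contain $d+1$ of the
points. Thus $P$ is simplicial. The facets at $p_k$ correspond to
distinct sets of neighbours of $k$, so there are at most $2^{N_0}$ of
them.

Finally, let $p_k$ be a common vertex of $F$ and $F'$. For any
vertices $p_i,p_j$ of $\Delta$ we have
$C_j\subset C_k^b\subset C_i^{b^2}$, so (\ref{fat}) applies to
$\Delta$. Put $C=C_\theta^{a^2b}$. By (\ref{chain}),
$C_j\subset C_k^b\subset C$ for every vertex $p_j$ of $\Delta$. Hence
$\Delta\subset C$, and Lemma 2 gives $|C|\lesssim|C_j|$ for each such
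$j$. Together with (\ref{fat}), this yields $|C|\lesssim|\Delta|$.
$\Box$

\medskip
{\bf Proof of Theorem 1.} After scaling and adding a constant to $c$,
we may assume that $R=L=1$ and $0\le c\le1$. Extend $c$ continuously
to $\overline D$. Put $d=n+1$ and
$$
\Omega=\{(x,t):\ x\in\overline D,\ c(x)\le t\le2\}.
$$
Run the algorithm in John coordinates for $\Omega$ with parameter
$\eps'=\eps/4$, and return to the coordinates $(x,t)$. We obtain a
polytope $P\subset{\rm int}\,\Omega$ which contains
$(1-\eps')\Omega+\eps'(x_*,t_*)$ for some $(x_*,t_*)\in\Omega$.

Let $\Pi\subset D$ be the projection of $P$, and put
$u(x)=\min\{t:(x,t)\in P\}$. Then $u$ is convex and $u\ge c$. Its
graph is the union of the lower facets of $P$. Their projections form
a triangulation $T$ of $\Pi$, and Lemmas 3 and 4 give (iii).

Let $x\in D_\eps$, and define $y$ by $x=(1-\eps')y+\eps'x_*$. Then
$|y-x|\le\eps/3$, so $y\in D$. Hence $x\in\Pi$ and
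$$
u(x)\le(1-\eps')c(y)+\eps't_*\le c(x)+\eps/3+\eps/2 .
$$
If $c$ controls $f$, then $I_T(c\pm f)\ge c\pm f$ by convexity. Thus
$|f-I_Tf|\le I_Tc-c\le u-c$. This proves (ii).

To prove (i), let $\sigma,\sigma'\in T$ share an $(n-1)$-face. Let
$F,F'$ be the lower facets above them, and take $\Delta$ and $C$ from
Lemma 4. Since $F$ is a lower facet,
$$
\ell_C(x,t)=\frac{t-l(x)}{H}
$$
with $H>0$ and $l$ affine. Here $l\le c$ on $\overline D$, with
equality at some point $x_0$. Put $H'=\min(H,1)$. The cap $C$ contains
a vertical segment of length $H'$ above $x_0$.

Put $l'=l$ if $H\le1$, and $l'=0$ otherwise. In both cases
$c-l'\ge0$ on $D$, and $c(x)-l'(x)\le H'$ for $(x,t)\in C$. The convex
function $f+(c-l')$ dominates the concave function $f-(c-l')$. By the
separation theorem, some affine function $e$ lies between them, that
is,
$$
|f-e|\le c-l'\quad\mbox{on }D .
$$

Let $\psi(x,t)=\psi_0(x)+\beta t$ be the affine function on $\R^{n+1}$
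which equals $f(x)-e(x)$ at the $n+2$ vertices of $\Delta$. At these
vertices $|\psi|\le H'$. A barycentric coordinate of a point of $C$
with respect to $\Delta$ is, up to sign, the volume of a simplex in
$C$ divided by $|\Delta|$. Therefore
$|\psi|\le(d+1)H'|C|/|\Delta|$ on $C$. Applying this at the two ends
of the vertical segment gives
$$
|\beta|\le2(d+1)\frac{|C|}{|\Delta|}\le K_n ,
$$
where $K_n$ depends only on $n$ by Lemma 4.

On $\sigma\cup\sigma'$ we have $I_Tf=e+\psi_0+\beta u$, since both
sides are affine on each simplex and agree at the vertices. So on this
union $K_nu\pm I_Tf$ differs from $(K_n\pm\beta)u$ by an affine
function. The jumps of the normal derivatives of $K_nu\pm I_Tf$ across
all interior $(n-1)$-faces are thus nonnegative. These two functions
are then convex on every segment in the interior of $\Pi$ that crosses
such faces transversally and avoids the smaller faces. By continuity
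they are convex on $\Pi$. $\Box$

\medskip
{\bf Proof of Corollary 1.} {\bf Sufficiency.} Suppose that
$\Lambda(f,Q)<\infty$. Interpolants converge to $f$ uniformly on $Q$
as the mesh tends to zero. Normalize their control functions to vanish
at one point. The Arzel\`a--Ascoli theorem then gives
$\|f\|_Q\le\Lambda(f,Q)$. If this is finite for all $Q$, then $f$ is
locally DC. By Hartman's theorem \cite{H}, a locally DC function on an
open convex subset of $\R^n$ is DC. The same compactness argument,
applied along an exhaustion of $D$, gives $\|f\|_D=\sup_Q\|f\|_Q$.
This proves the left inequality in (\ref{crit}).

{\bf Necessity.} Let $\|f\|_D<L$. Adding a small multiple of $|x|^2$
to a control function, we obtain an $L$-Lipschitz control function $c$
such that $c-\eta|x|^2$ is convex for some $\eta>0$. Fix $r>0$ such
that the $r$-neighbourhood $Q_r$ of $Q$ has its closure in $D$. Apply
Theorem 1 with $\eps$ so small that $Q_r\subset D_\eps$.

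If $u$ is affine on a segment of length $s$ in $Q_r$, then (ii) gives
$\eta s^2/4\le\eps LR$. So the simplices that meet $Q$ form a
triangulation whose mesh tends to zero with $\eps$. By convexity and
(ii), the Lipschitz constant of $u$ on $Q$ is at most $L+\eps LR/r$.
Hence $\Lambda(f,Q)\le K_nL$, which proves the right inequality in
(\ref{crit}). For an arbitrary DC function, apply this on an open
convex set $D'$ with
$\overline Q\subset D'\subset\overline{D'}\subset D$. Any control
function on $D$ is Lipschitz on $D'$. $\Box$

\medskip
{\bf Proof of Theorem 2.} (a) Let $D$ be the open unit ball and
$c=|x|^2/2$. Take $T$ and $u$ from Theorem 1 and let $\eps\to0$. For a
symmetric matrix $X$ put $q_X=\langle Xx,x\rangle/2$. This function is
controlled by $c$ when the operator norm of $X$ is at most $1$.

For an interior $(n-1)$-face $\sigma$ with unit normal $\nu$, put
$Y_\sigma=\nu\otimes\nu$, and let $J_\sigma(v)$ be the jump of the
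normal derivative of $v$. A continuous function $v$ that is affine on
the simplices of $T$ has distributional Hessian
$\sum_\sigma J_\sigma(v)Y_\sigma\,\mathcal H^{n-1}|_\sigma$. Fix a
smooth $\varphi\ge0$ with compact support in $D$ and integral $1$, and
put $w_\sigma=\int_\sigma\varphi\,d\mathcal H^{n-1}$.

Since $I_Tq_X\to q_X$ locally uniformly, the linear maps
$$
X\mapsto\sum_\sigma w_\sigma J_\sigma(I_Tq_X)\,Y_\sigma
$$
converge to the identity map of the space of symmetric matrices. Their
traces therefore converge to its dimension:
$$
\sum_\sigma w_\sigma J_\sigma(I_Tq_{Y_\sigma})\to n(n+1)/2 .
$$
Also $u\to c$ and $I_Tc\to c$. Hence both
$\sum w_\sigma J_\sigma(u)$ and $\sum w_\sigma J_\sigma(I_Tc)$ tend to
$\int\varphi\,\Delta c=n$. The matrix $2Y_\sigma-{\rm Id}$ has norm
$1$, so (i) gives
$$
2J_\sigma(I_Tq_{Y_\sigma})-J_\sigma(I_Tc)\le K_nJ_\sigma(u).
$$
Multiply by $w_\sigma$, sum, and pass to the limit. We get
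$n(n+1)-n\le K_nn$.

(b) Let $T$ cover $Q$ and have a small mesh $h$. For a unit vector
$\nu$ put $f_s(z)=|\langle z,\nu\rangle-s|$. Let $\varphi_s$ be the
restriction of $I_Tf_s$ to the segment
$Q\cap\{\langle z,\nu\rangle=s\}$, parametrized by length. Then
$0\le\varphi_s\le h$.

Consider a triangle $\sigma\subset Q$ on whose vertices
$\langle\cdot,\nu\rangle$ takes the values $y_1<y_2<y_3$. For
$y_1<s<y_2$, the values of $\varphi_s$ at the ends of the chord of
$\sigma$ are $2(s-y_1)(y_i-s)/(y_i-y_1)$, $i=2,3$. Integrate their
difference in $s$, and do the same for $y_2<s<y_3$. This shows that
the contribution of $\sigma$ to $\int\!\!\int|\varphi_s'|\,dt\,ds$ is
\begin{equation}\label{tri}
\tfrac23(y_2-y_1)(y_3-y_2).
\end{equation}
Let $\nu$ range over the unit vectors parallel to $(1,0)$, $(0,1)$,
$(1,1)$ and $(1,-1)$. A side $e$ of $\sigma$ satisfies
$|\langle e,\nu\rangle|<|e|\sin(\pi/8)$ for at most one of these four
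vectors. So for one of them no side does, and then (\ref{tri}) is at
least $\frac43\sin^2(\pi/8)|\sigma|$. The triangles inside $Q$ have
total area at least $1/2$. Hence there are one of the four vectors
$\nu$ and a number $s\in(-2,2)$ with $\int|\varphi_s'|\ge\gamma$,
where $\gamma>0$ is an absolute constant.

Let $V$ be the variation of $\varphi_s'$. Then $V\le2\|I_Tf_s\|_Q$. If
$h<\gamma$, the derivative $\varphi_s'$ must change sign, so
$|\varphi_s'|\le V$. The Cauchy--Schwarz inequality and integration by
parts give
$$
\gamma^2/\sqrt2\le\int|\varphi_s'|^2\le3hV\le6h\,\|I_Tf_s\|_Q .
$$

Pass to a subsequence of the $T_k$ along which $\nu$ is the same. For
$\rho\in L^1(-2,2)$ put $f^\rho=\int f_s\,\rho(s)\,ds$. The seminorm
$\|\cdot\|_Q$ is finite on the finite-dimensional space of
interpolants over $T_k$, since each of them is controlled by a
multiple of the sum of the distances to the lines of the edges. So
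$\rho\mapsto\|I_{T_k}f^\rho\|_Q$ is a continuous seminorm on $L^1$.
Concentrating $\rho$ near the value $s$ found above shows that the
norms of these seminorms tend to infinity. By the uniform boundedness
principle they are unbounded at some $\rho$, and hence at its positive
or its negative part. For $\rho\ge0$ the function $f^\rho$ is convex
and of class $C^1$.

(c) Up to an affine term, $G_k$ is a sum of distances to lines, with
nonnegative weights. Let $W_k$ be the total weight of the lines that
meet the disc $|x|\le3/2$. Consider the mean of a function over the
circle $|x|=2$ minus its value at $0$. This functional vanishes on
affine functions and is nonnegative on convex ones. On the distance to
a line meeting the smaller disc it is at least an absolute positive
constant. So it suffices to show that $W_k\to\infty$.

Take distinct points $z_1,\dots,z_N$ on the unit circle. For small
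$r\in(0,1/2)$, no line meets three of the segments
$[(1-r)z_i,(1+r)z_i]$. Put
$$
\Delta_iv=v((1+r)z_i)-2v(z_i)+v((1-r)z_i).
$$
For the distance to a line this is at most $2r$, and it is zero if the
line misses the segment. Since $G_k-p_k$ is convex,
$$
4rW_k\ge\sum_i\Delta_iG_k\ge\sum_i\Delta_ip_k\to Nr .
$$
As $N$ is arbitrary, $W_k\to\infty$. $\Box$

\section{Geometric interpretation of Theorem 1}

The Schwarz lantern shows that the areas of polyhedra inscribed in a
smooth surface need not converge to its area. For smooth manifolds,
convergence of curvatures is classically obtained by keeping the
simplices nondegenerate \cite{CMS}. Theorem 1 gives a convergence
statement for DC graphs, with no smoothness assumption.

We use the Hessian measures, which are the counterparts for graphs of
the curvature integrals. We need the following facts from \cite{CH}.
For a convex function $v$ on an open convex set in $\R^n$ there are
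nonnegative Radon measures $\Theta_j(v)$ such that
$$
\bigl|\{x+\rho\xi:\ x\in U,\ \xi\in\partial v(x)\}\bigr|
=\sum_{j=0}^n\rho^j\,\Theta_j(v)(U)
$$
for $\rho>0$ and relatively compact Borel sets $U$. Locally uniform
convergence of convex functions implies weak convergence of these
measures, that is, convergence against continuous functions with
compact support. For $v\in C^2$ the density of $\Theta_j(v)$ is
$S_j(D^2v)$, the $j$th elementary symmetric function of the
eigenvalues of the Hessian.

The measures extend to DC functions by polarization, as in \cite{PR}.
Let $c$ control $f$, and let $c_\eta,f_\eta$ be their mollifications.
The expression $S_j(D^2c_\eta+tD^2f_\eta)$ is a polynomial in $t$ of
degree at most $j$, and it converges weakly to $\Theta_j(c+tf)$ for
$|t|\le1$. Hence $\Theta_j(c+tf)$ is also a polynomial in $t$. Its
coefficient of $t^j$ is the weak limit of $S_j(D^2f_\eta)$. This
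signed measure does not depend on $c$, and we denote it by
$\Theta_j(f)$.

{\bf Definition 2.} {\em Let $p$ be continuous and affine on the
simplices of a triangulation, and let $\sigma$ be an interior face of
codimension $j\ge1$. Near a relative interior point $x$ of $\sigma$,
write $p=g_1-g_2$ with convex polyhedral functions $g_1,g_2$ that are
affine along $\sigma$. The turn of $p$ at $\sigma$ is
$$
\omega(p,\sigma)=\sum_{i=0}^j(-1)^i\binom ji
V\bigl(\partial g_1(x)[j-i],\,\partial g_2(x)[i]\bigr),
$$
where $V$ is the mixed volume in the $j$-dimensional space orthogonal
to $\sigma$.}

By multilinearity of mixed volumes, the turn does not depend on the
decomposition. For $j=1$ it is the jump of the normal derivative. For
$j=n=2$ it is the signed area enclosed by the gradients of $p$ around
the vertex. For convex $p$ it is the $j$-volume of $\partial p(x)$.
Put
$$
\mu_j(p)=\sum_{{\rm codim}\,\sigma=j}
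\omega(p,\sigma)\,\mathcal H^{n-j}|_\sigma .
$$
For convex $p$ the defining formula for the Hessian measures gives
$\mu_j(p)=\Theta_j(p)$.

{\bf Theorem 3.} {\em Let $f$ be controlled on $D$ by a Lipschitz
function $c$. Let $T_k$ be triangulations given by Theorem 1 with
$\eps_k\to0$, and let $p_k=I_{T_k}f$. Over each compact set
$Q\subset D$, the areas of the graphs of $p_k$ converge to the area of
the graph of $f$. For $1\le j\le n$ the measures $\mu_j(p_k)$ converge
weakly to $\Theta_j(f)$, and their total variations satisfy}
$$
\limsup_{k\to\infty}|\mu_j(p_k)|(Q)\le K_n^j\,\Theta_j(c)(Q).
$$

{\bf Proof.} Let $u_k$ be the functions from Theorem 1. The convex
functions $g_k^\pm=\frac12(K_nu_k\pm p_k)$ converge locally uniformly
to $\frac12(K_nc\pm f)$. Their gradients are therefore locally bounded
and converge almost everywhere. The same holds for $\nabla p_k$, and
the areas converge by dominated convergence.

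We have $p_k=g_k^+-g_k^-$ and $K_nu_k=g_k^++g_k^-$. Mixed volumes are
nonnegative, so $|\omega(p_k,\sigma)|\le K_n^j\,\omega(u_k,\sigma)$.
Thus $|\mu_j(p_k)|\le K_n^j\,\Theta_j(u_k)$. The stated bound follows
because $\Theta_j(u_k)\to\Theta_j(c)$ weakly and $Q$ is compact.

For $|t|\le1/K_n$ the function
$$
u_k+tp_k=(K_n^{-1}+t)\,g_k^++(K_n^{-1}-t)\,g_k^-
$$
is convex. Expanding the volumes of its subdifferentials shows that
$\Theta_j(u_k+tp_k)$ is a polynomial in $t$ of degree at most $j$,
whose coefficient of $t^j$ is $\mu_j(p_k)$. For each such $t$ this
polynomial converges weakly to $\Theta_j(c+tf)$. Its coefficients are
fixed linear combinations of its values at $j+1$ points, so they
converge too. $\Box$

\medskip
We end with the consequence for convex bodies.

{\bf Corollary 2.} {\em Let $\Omega\subset\R^d$, $d\ge2$, be a convex
body of diameter $1$, and let $0<\eps<1$. There is a simplicial
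polytope $P\subset\Omega$, at Hausdorff distance at most $\eps$ from
$\Omega$, with at most $A\eps^{-(d-1)/2}$ vertices, each of which lies
in at most $A$ facets. The constant $A$ depends only on $d$.}

{\bf Proof.} Apply Lemmas 3 and 4 in John coordinates. In the original
coordinates $P$ contains $(1-\eps)\Omega+\eps z_*$ for some
$z_*\in\Omega$. $\Box$

The bound on the degrees implies that the number of faces of all
dimensions is $O(\eps^{-(d-1)/2})$. Thus Corollary 2 contains the
theorem of \cite{AAFM} quoted in the introduction.

\begin{thebibliography}{19}

\bibitem{P} Prudnikov I.M. On the question of the representability of
a function of two variables as a difference of convex functions
(corrected version). arXiv:1204.1727. Earlier version: Sibirsk. Mat.
Zh. 55 (2014), no.~6, 1368--1380.

\bibitem{A} Aleksandrov A.D. On surfaces representable as a difference
of convex functions. Izv. Akad. Nauk Kazakh. SSR (1949), no.~3, 3--20.

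\bibitem{PR} Pokorn\'y D., Rataj J. Normal cycles and curvature
measures of sets with d.c. boundary. Adv. Math. 248 (2013), 963--985.

\bibitem{H} Hartman P. On functions representable as a difference of
convex functions. Pacific J. Math. 9 (1959), 707--713.

\bibitem{VZ1} Vesel\'y L., Zaj\'{\i}\v cek L. Delta-convex mappings
between Banach spaces and applications. Dissertationes Math. 289
(1989).

\bibitem{VZ2} Vesel\'y L., Zaj\'{\i}\v cek L. A non-DC function which
is DC along all convex curves. J. Math. Anal. Appl. 463 (2018),
167--175.

\bibitem{FS} Fu J.H.G., Scott R.C. Piecewise linear approximation of
smooth functions of two variables. arXiv:1305.2220.

\bibitem{ABC} Ambrosio L., Brena C., Conti S. Functions with bounded
Hessian--Schatten variation: density, variational, and extremality
properties. Arch. Ration. Mech. Anal. 247 (2023).

\bibitem{CL} Chon\'e P., Le Meur H. Non-convergence result for
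conformal approximation of variational problems subject to a convexity
constraint. Numer. Funct. Anal. Optim. 22 (2001), 529--547.

\bibitem{Du} Dudley R.M. Metric entropy of some classes of sets with
differentiable boundaries. J. Approx. Theory 10 (1974), 227--236.

\bibitem{BI} Bronshtein E.M., Ivanov L.D. The approximation of convex
sets by polyhedra. Siberian Math. J. 16 (1975), 852--853.

\bibitem{AFM} Arya S., da Fonseca G.D., Mount D.M. On the
combinatorial complexity of approximating polytopes. Discrete Comput.
Geom. 58 (2017), 849--870.

\bibitem{AAFM} Arya R., Arya S., da Fonseca G.D., Mount D.M. Optimal
bound on the combinatorial complexity of approximating polytopes. ACM
Trans. Algorithms 18 (2022), no.~4.

\bibitem{ELR} Ewald G., Larman D.G., Rogers C.A. The directions of the
line segments and of the $r$-dimensional balls on the boundary of a
convex body in Euclidean space. Mathematika 17 (1970), 1--20.

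\bibitem{BL} B\'ar\'any I., Larman D.G. Convex bodies, economic cap
coverings, random polytopes. Mathematika 35 (1988), 274--291.

\bibitem{BDG} Boissonnat J.-D., Dyer R., Ghosh A. Delaunay stability
via perturbations. Internat. J. Comput. Geom. Appl. 24 (2014),
125--152.

\bibitem{S} Schneider R. Convex Bodies: The Brunn--Minkowski Theory.
2nd ed. Cambridge University Press, 2014.

\bibitem{CMS} Cheeger J., M\"uller W., Schrader R. On the curvature of
piecewise flat spaces. Comm. Math. Phys. 92 (1984), 405--454.

\bibitem{CH} Colesanti A., Hug D. Hessian measures of semi-convex
functions and applications to support measures of convex bodies.
Manuscripta Math. 101 (2000), 209--238.

\end{thebibliography}
\end{document}
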